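# Decoy Routing and Its Limits in Principal-Agent Priority Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal distributes tasks among $n$ agents, each of whom serves his queue in order of his own interest. We ask how far she can reduce importance-weighted delay at load $1-\varepsilon$, with Poisson arrivals and geometric service at a common rate. When importance and interests are independent and uniform, and the principal sees them but gets no feedback on service, the optimal cost is $\Theta(\varepsilon^{-2/(n+1)})$. Ignoring the interests, or sending each task to the agent who likes it most, costs $\Omega(1/\varepsilon)$. The optimal order is attained by a memoryless policy that sends unimportant tasks to agents who dislike them. The matching lower bound allows the principal to hold tasks back and to foresee all arrivals. It extends to every joint law with uniform marginals, and is tight within a factor $O(\log^3(1/\varepsilon))$ under a positive dependence condition. We find the exact exponent for a symmetric Gaussian copula, where a phase transition in the alignment appears. For independent priorities we also find the exponents under periodic feedback and, among memoryless policies, under a common quantizer of interests.

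**Index Terms:** Heavy traffic, lower bounds, principal-agent problem, priority queues, routing

## I. Introduction

People who receive more tasks than they can promptly finish choose which ones to do first, and their choices can be costly to those who send the tasks [2]. Sharma, Jagannathan, and Varshney [1] model this by a priority queue. A task has importance $X$ to a principal, the agent orders his queue by a different priority, and the principal pays $\mathbb E[XD]$, where $D$ is the sojourn time.

With several agents, the principal can respond through routing. For agents who reorder their queues, [1] studies memoryless routing based on $X$ alone.¹ Routing based on the realized interests is studied there in a second model, where interest changes the speed of service but not its order. In that model each task goes to the agent who likes it most.

This leaves open how much routing can achieve against agents who reorder their queues. An informed principal could use their interests, remember her decisions, and time the release of tasks. We bound the benefit of all these abilities together.

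### A. Routing as a substitute for authority

In heavy traffic, a priority queue's backlog consists mostly of its lowest-ranked tasks. The principal cannot change an agent's preferences, but she can choose which tasks occupy those ranks. If she sends him unimportant tasks that he dislikes, these *decoys* absorb the waiting.

Two things limit this device. Good decoys are scarce, and some important tasks are disliked by everyone. Suppose priorities are independent and uniform, and decoys have importance below $x$ and interest below $t$. Filling the lowest $\varepsilon$ fraction of the ranks requires $xt\approx\varepsilon$. The tasks that everyone dislikes have mass $t^n$. Both kinds wait about $\varepsilon^{-2}$ slots, which suggests the cost
$$\min_{xt=\varepsilon}\ (\varepsilon x+t^n)\,\varepsilon^{-2}\asymp\varepsilon^{-2/(n+1)}.$$
Our main result turns this calculation into a lower bound for every policy without frequent feedback, and gives a policy that attains it. We then quantify the effects of alignment, diversity, coarse perception, and feedback.

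The closest follow-up to [1] that we know of designs payments for one selected agent and a fixed set of tasks [3]. Priorities based on imperfect signals are studied in [4], and continuous priorities in [5]. The idea of beating $1/\varepsilon$ by confining the backlog to a small, cheap class is known from size-based scheduling [6], [7], where the designer sets the service order. Optimal heavy-traffic dispatching is known for servers that work first-come first-served [8] or by shortest remaining time [9]. Lower bounds under limited communication have been proved in the many-server limit [10]. Knowledge of future arrivals changes the order of delay in admission control [11], whereas for independent priorities we show that it does not do so here. We know of no earlier bound over all routing policies for servers with their own conflicting priorities.

¹ Lemma 1 of [1] (arXiv version) states that only the mean routing probability then matters. Its proof treats the routing event as independent of $X$, which fails when routing depends on $X$. We do not use that lemma.

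## II. System Model and Notation

There are $n\ge2$ agents. Time is slotted, and the system starts empty. Fix $\mu\in(0,1)$ and $\varepsilon\in(0,1/2]$. The numbers of arrivals per slot are i.i.d. Poisson with mean $\lambda=n\mu(1-\varepsilon)$.

Tasks carry i.i.d. vectors $(X,Y_1,\dots,Y_n)$, where $X$ is the importance and $Y_i$ is agent $i$'s priority. Each coordinate is uniform on $[0,1]$, and the joint law is arbitrary. For a continuous $Y_i$ this is only a normalization, so it covers the mixed priorities $g(X,Y)$ of [1]. For $X$ it is an assumption: [1] uses uniform importance in its service-rate model and Gaussian importance in its priority model.

In each slot, each agent independently receives a service *token* with probability $\mu$. Agent $i$ uses it to complete the task in his queue with the largest $Y_i$. If his queue is empty, the token is *wasted*. This is preemptive resume priority with geometric service times.

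The principal releases each task to one agent, irrevocably, at the end of its arrival slot or of any later slot. She may randomize, and she knows all arrival times and priority vectors, including future ones. At the ends of slots $\tau,2\tau,\dots$ she receives a *report* of all tokens so far. She learns nothing else about the tokens, so $\tau=\infty$ means no feedback.

Let $W(k)$ be the total importance of the unfinished tasks at the end of slot $k$, including those she is holding. The cost of a policy is
$$C=\liminf_{N\to\infty}\frac1{\lambda N}\sum_{k=1}^N\mathbb E W(k).$$
Let $C^*(\varepsilon,\tau)$ be its infimum over all policies.

A policy is *interest-blind* if it does not use the $Y_i$. It is *memoryless* if it releases each task at once, to an agent $R$ drawn by a fixed rule from that task's own vector, and keeps each agent's arrival rate below $\mu$. For a memoryless policy, Little's law gives $C=\mathbb E[XD]$. Define the spare capacity above priority $y$ by
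$$h_i(y)=1-\frac\lambda\mu\,\mathbb P(R=i,\ Y_i>y).$$
The sojourn time formula of [1, Sec. III-A] can be written as
$$\mathbb E[D\mid X,R=i,Y_i=y]=\frac12+\Big(\frac1\mu-\frac12\Big)h_i(y)^{-2}.$$
Therefore
$$\frac1{2\mu}\,\mathbb E\frac{X}{h_R(Y_R)^2}\le C\le\frac1\mu\,\mathbb E\frac{X}{h_R(Y_R)^2}.\tag{1}$$

We write $\mathbb E[X;A]$ for $\mathbb E[X\mathbf 1_A]$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $n$, $\mu$, and, where they appear, $\rho$, $\rho_G$ and $J$.

## III. Routing under General Priorities

### A. A lower bound for all policies

For $\mathbf t\in[0,1]^n$, let
$$H_i(x,t)=\mathbb P(X\le x,\ Y_i\le t),\qquad F(\mathbf t)=\mathbb E[X;\ Y_i\le t_i\text{ for all }i].$$
Here $H_i$ measures the supply of decoys, and $F$ measures the importance of the tasks that everyone dislikes. For $0<u\le1$, define
$$G(u)=\inf\{ux+F(\mathbf t):\ x\in[0,1],\ \mathbf t\in[0,1]^n,\ H_i(x,t_i)\ge u\text{ for all }i\}.$$

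**Proposition 1.** *There is $c=c(n,\mu)>0$ such that, for every joint law,*
$$C^*(\varepsilon,\tau)\ge c\,\frac{G(u)}{u^2}\qquad\text{whenever }\max(\varepsilon,\tau^{-1/2})\le u\le1.$$

*Proof:* See Appendix B.

Formula (1) is unavailable here, because a general policy can send batches, pause until a queue drains, or stockpile decoys. The proof instead uses the following lemma, which holds for every release schedule.

**Lemma 1.** *Run one queue for $2T$ slots with deterministic initial content and deterministic arrivals. Let $L$ be the number of wasted tokens, and let $p$ be the probability that a token is wasted in the last $T$ slots. Then, with $\sigma^2=\mu(1-\mu)$,*
$$\mathbb E|L-a|\ge\tfrac13\sigma^2p^2\sqrt T\qquad\text{for every }a\in\mathbb R.$$

*Proof:* See Appendix A.

Thus, if an agent often reaches his low-ranked tasks, the service they receive is unpredictable on the scale $\sqrt T$. Either he wastes capacity, or a stock of such tasks absorbs the fluctuation.

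### B. Principal's role: Sending decoys

A *ladder* consists of thresholds
$$n^{-2}\ge t_{i,0}\ge\dots\ge t_{i,K}\ge t_{i,K+1}=0\qquad(1\le i\le n)$$
and numbers $x_k,m_k\in(0,1]$ such that
$$p_{i,k}:=\mathbb P(X\le x_k,\ t_{i,k+1}<Y_i\le t_{i,k})\ge m_k\qquad(0\le k\le K).$$
Call $(t_{i,k+1},t_{i,k}]$ *band $k$* of agent $i$, and call $(t_{i,0},1]$ band $-1$. Write $\mathbf t_k=(t_{i,k})_{i\le n}$. The *ladder policy* routes a task as follows.

1. Draw an agent $i$ uniformly. If $Y_i$ lies in a band $k\ge0$ and $X\le x_k$, send the task to $i$ as a decoy with probability $m_k/p_{i,k}$.
2. If the task is not yet sent and $Y_j\le t_{j,0}$ for some $j$, send it to an agent for whom its band index is smallest, breaking ties at random.
3. Split the remaining tasks at random so that each agent receives a fraction $1/n$ of all tasks.

Step 3 is possible because the first two steps route a total fraction at most $\sum_i t_{i,0}\le1/n$.

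**Lemma 2.** *With the convention $m_{K+1}=\varepsilon$, the ladder policy satisfies*
$$\mu C\le\frac1{m_0^2}+\sum_{k=0}^K\frac{m_kx_k+F(\mathbf t_k)}{m_{k+1}^2}.\tag{2}$$

*Proof:* See Appendix C.

Ladders come close to the lower bound for a large class of laws. The condition below is the left-tail decreasing property of [12], a weak form of alignment that includes independence. It places no restriction on the dependence among the agents.

**Proposition 2.** *Suppose $\mathbb P(Y_i\le t\mid X\le x)$ is nonincreasing in $x$ for all $i$ and $t$. Let $\Psi=\sup_{\varepsilon\le u\le1}G(u)/u^2$. For $\tau\ge\varepsilon^{-2}$,*
$$\Psi\lesssim C^*(\varepsilon,\tau)\lesssim\Psi\log^3(1/\varepsilon),$$
*and a memoryless policy achieves the upper bound.*

*Proof:* See Appendix C.

## IV. Exact Exponents

### A. Independent priorities

**Proposition 3.** *Let $X,Y_1,\dots,Y_n$ be independent, and let $\tau\ge\varepsilon^{-2}$. Then*
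$$C^*(\varepsilon,\tau)\asymp\varepsilon^{-2/(n+1)},$$
*and a memoryless policy attains this order. Every interest-blind policy has $C\gtrsim1/\varepsilon$. Sending each task at once to its most interested agent gives $C\asymp1/\varepsilon$.*

*Proof:* See Appendix D.

With two agents, decoys reduce the cost from $\varepsilon^{-1}$ to $\varepsilon^{-2/3}$. Memory, foresight, delayed release, and a full report every $\varepsilon^{-2}$ slots together gain at most a further constant factor.

### B. Effect of alignment and diversity

Let $\Phi$ be the standard normal distribution function, and put
$$X=\Phi(\xi),\qquad Y_i=\Phi(\omega_i),\qquad\omega_i=\rho\xi+\sqrt{1-\rho^2}\,\nu_i.$$
Here $\xi,\nu_1,\dots,\nu_n$ are jointly Gaussian and standard, $\xi$ is independent of the $\nu_i$, and the $\nu_i$ have common correlation $\rho_G$. We allow $-1<\rho<1$ and $-1/(n-1)<\rho_G\le1$. Define
$$\kappa=\frac n{1+(n-1)\rho_G},\qquad v=\frac{1-\rho^2}\kappa+\begin{cases}\rho^2/2,&\rho\ge0,\\ \rho^2,&\rho<0.\end{cases}$$

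**Proposition 4.** *In this model, for $\tau\ge\varepsilon^{-2}$, we have $C^*(\varepsilon,\tau)=\varepsilon^{-\alpha+o(1)}$ as $\varepsilon\to0$, where*
$$\alpha=\min_{0\le b\le1}\max\Big\{1-a(b)^2,\ 2-\frac{b^2}v\Big\},\qquad a(b)=\Big(\rho b+\sqrt{(1-\rho^2)(1-b^2)}\Big)^+.$$
*A memoryless policy attains this exponent.*

*Proof:* See Appendix E, which also derives the following observations.

- For $\rho=0$, we have $\alpha=2/(\kappa+1)$. Thus $\kappa$ acts as an effective number of agents. For two agents, $\alpha=2(1+\rho_G)/(3+\rho_G)$.
- For two conditionally independent agents and $\rho\ge0$,
$$\alpha=\frac{2(1-\rho^2)}{3+2\sqrt2\,\rho}.$$
 Interest-blind policies have exponent at least $2(1-\rho^2)/(2-\rho^2)$. At $\rho=1/2$, these values are about $0.34$ and $0.86$.
- For $\rho<0$, we have $\alpha<1$ if and only if $\rho^2<(\kappa-1)/(2\kappa-1)$. For two conditionally independent agents, the transition is at $\rho=-1/\sqrt3$. If $\rho\le-1/\sqrt2$, then $\alpha=1$ whatever the number of agents and their diversity.

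### C. Quantal perception of interests

Motivated by the coarse perception studied in [1], suppose the principal sees $X$ exactly but sees each $Y_i$ only through a quantizer with $J\ge1$ thresholds. The thresholds are common to all agents and may depend on $\varepsilon$. Put $\theta=(n-1)/(n+1)$.

**Proposition 5.** *For independent priorities, the least cost over all such quantizers and all memoryless policies is of order $\varepsilon^{-\alpha_J}$, where*
$$\alpha_J=\frac1{1+\theta+\dots+\theta^J}.$$

*Proof:* See Appendix F.

For two agents the exponents are $3/4,\ 9/13,\ 27/40,\dots$, converging geometrically to $2/3$. One well-chosen bit per agent already gives a polynomial gain.

### D. Periodic reports

More frequent reports lower the cost, and Proposition 1 still gives the correct power.

**Proposition 6.** *For independent priorities and $1\le\tau\le\varepsilon^{-2}$,*
$$\tau^{1/(n+1)}\lesssim C^*(\varepsilon,\tau)\lesssim\tau^{1/(n+1)}\log\frac2{\varepsilon\sqrt\tau}.$$

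*Proof:* See Appendix G.

## V. Conclusion

A principal who knows her agents' interests can change the heavy-traffic exponent of her cost without changing their behavior. For independent and symmetric Gaussian priorities we found the best exponent available without frequent feedback, and showed that memoryless decoy routing attains it.

Logarithmic gaps remain in Propositions 2 and 6. The lower bound of Proposition 5 is proved only for memoryless policies with a common quantizer. The gains rely on a supply of tasks of nearly zero importance, and we have not treated service rates that vary with interest.

## Appendix A: Proof of Lemma 1

Let $B_1,\dots,B_{2T}$ be the token indicators. For $m\ge1$, let $A_m$ count the tasks supplied before slot $m$, including the initial content, and put $A_0=0$. By induction, the number of tokens wasted through slot $r$ is
$$L_r=\max_{0\le m\le r}(B_1+\dots+B_m-A_m).$$
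Changing $B_k$ from $0$ to $1$ raises $L=L_{2T}$ by some $\Delta_k\in\{0,1\}$ that does not depend on $B_k$. Hence $\operatorname{cov}(L,B_k)=\sigma^2\mathbb E\Delta_k$, as in the Margulis–Russo formula. The Efron–Stein inequality [13] gives
$$\operatorname{var}L\le\sigma^2\sum_k\mathbb E\Delta_k^2\le2\sigma^2T.$$

On the event $L_{2T}>L_T$, which has probability $p$, the maximum is attained only at indices $m>T$. All terms are integers, so $\Delta_k=1$ for every $k\le T$ on this event. Thus $Z=\sum_{k\le T}(B_k-\mu)$ satisfies $\operatorname{cov}(L,Z)\ge\sigma^2Tp$. Also,
$$\mathbb EZ^4\le T\sigma^2+3T(T-1)\sigma^4\le\sigma^2T^2.$$
Let $\tilde L=L-\mathbb EL$. Two applications of Cauchy–Schwarz give
$$(\sigma^2Tp)^2\le\mathbb E|\tilde L|\cdot\mathbb E[|\tilde L|Z^2]\le\mathbb E|\tilde L|\cdot\sqrt2\,\sigma^2T^{3/2}.$$
The lemma follows from $\mathbb E|\tilde L|\le2\mathbb E|L-a|$ and $2\sqrt2<3$. ∎

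## Appendix B: Proof of Proposition 1

Fix a policy with cost $C<\infty$. Each task is unfinished at the end of its arrival slot, so $C\ge1/2$. Put
$$\eta=\frac\mu{2n},\qquad\gamma=\frac{\sigma^2\eta^2}{12},\qquad u_0=\frac\gamma{10n}.$$
The choice $x=1$, $t_i=u$ shows that $G(u)\le2u$. For $u>u_0$ this already gives $G(u)/u^2\le4C/u_0$.

Now assume $u\le u_0$, and let $T=\lfloor u_0^2/u^2\rfloor$. Let $N\to\infty$ along a sequence that attains the lower limit defining $C$. All $o(1)$ terms refer to this limit, and are uniform in the thresholds chosen below. Draw $s$ uniformly from $\{0,\dots,N-2T\}$, independently of everything else. Call slots $s+1,\dots,s+2T$ the *window*. Then
$$\mathbb EW(s)\le\lambda C+o(1),\qquad\mathbb EW(s+2T)\le\lambda C+o(1).\tag{3}$$

*Step 1: Few tokens are wasted.* Some slot $k$ among the last $N^{2/3}$ has $\mathbb EW(k)=O(N^{1/3})$. A task unfinished at time $N$ either arrived after $k$, or has $X\le N^{-1/3}$, or contributes more than $N^{-1/3}$ to $W(k)$. So the expected number of such tasks is $o(N)$.

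The expected total waste through slot $N$ is therefore $n\mu\varepsilon N+o(N)$. If $I_i$ counts the tokens that agent $i$ wastes in the window, then
$$\mathbb EI_i\le2nT\varepsilon+o(1).\tag{4}$$

*Step 2: Choice of thresholds.* Let $M_i$ be the lowest priority that agent $i$ serves in the second half of the window. Set $M_i=0$ if he wastes a token there, and $M_i=\infty$ if he receives none. Since $\mathbb P(M_i\le1)\ge\mu\ge\eta$, there is a least $t_i\in[0,1]$ with $\mathbb P(M_i\le t_i)\ge\eta$. This number is deterministic, and $\mathbb P(M_i<t_i)\le\eta$.

*Step 3: Tasks that everyone dislikes.* The event $E=\{M_i\ge t_i\text{ for all }i\}$ has probability at least $1/2$. Let $S$ be the total importance of the tasks that arrive in the second half of the window with $Y_i<t_i$ for all $i$. On $E$, none of them is completed in the window, so $W(s+2T)\ge S\mathbf 1_E$.

The variable $S$ is compound Poisson, with $\mathbb ES=\lambda TF(\mathbf t)$ and $\operatorname{var}S\le\mathbb ES$. Bounding its covariance with $\mathbf 1_E$ by Cauchy–Schwarz gives
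$$\mathbb E[S\mathbf 1_E]\ge\tfrac12\mathbb ES-\tfrac12\sqrt{\mathbb ES}\ge\tfrac14(\mathbb ES-1).$$
Combine this with (3), $\lambda\ge\mu/2$ and $C\ge1/2$. For large $N$,
$$F(\mathbf t)\le\frac{9C}{\mu T}.\tag{5}$$

*Step 4: The stock of low tasks fluctuates.* Fix $i$. Call a task sent to agent $i$ *low* if $Y_i\le t_i$, and *high* otherwise. Let $Q(k)$ count the low tasks in his queue at the end of slot $k$. Within the window, let $A$ count the low tasks released to him, and let $L$ count his tokens not used on high tasks. Then
$$Q(s+2T)-Q(s)=A-L+I_i.\tag{6}$$

Since $u\ge\tau^{-1/2}$, the window contains a report with probability at most $2T/\tau+o(1)\le2u_0^2+o(1)$. For large $N$ this is at most $\eta/2$.

Condition on $s$, all arrival times and priority vectors, the principal's randomness, and all tokens through slot $s$. If the window contains no report, this fixes every release in it, and hence fixes $A$. The tokens in the window remain i.i.d. The high tasks then form a queue as in Lemma 1, which wastes $L$ tokens. It wastes one in the second half exactly when $M_i\le t_i$.

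The event that $M_i\le t_i$ and the window has no report has probability at least $\eta/2$. Lemma 1 and Jensen's inequality therefore give
$$\mathbb E|L-A|\ge\tfrac13\sigma^2(\eta/2)^2\sqrt T=\gamma\sqrt T.\tag{7}$$

*Step 5: The fluctuation requires a supply of decoys.* Let $x=C/(Tu)$. The quantity $|Q(s+2T)-Q(s)|$ is at most the number of low tasks that are in the queue at exactly one of these two times.

By (3), those with $X>x$ contribute at most $2\lambda C/x+o(1)$ in expectation. Any one task is counted for at most $4T$ values of $s$. The expected number of arrivals through slot $N$ with $X\le x$ and $Y_i\le t_i$ is $\lambda NH_i(x,t_i)$. So those with $X\le x$ contribute at most $4T\lambda H_i(x,t_i)+o(1)$.

Using (4), (6), (7) and $\lambda\le n$, we obtain
$$10nTu\le\gamma\sqrt T\le2nT\varepsilon+2nTu+4nTH_i(x,t_i)+o(1).$$
Since $\varepsilon\le u$, it follows that $H_i(x,t_i)\ge u$ for every $i$ once $N$ is large.

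Thus $(\min(x,1),\mathbf t)$ is feasible in the definition of $G(u)$. By (5) and $T\ge u_0^2/(2u^2)$,
$$G(u)\le\frac CT+\frac{9C}{\mu T}\le\frac{20\,Cu^2}{\mu u_0^2}.$$
The proposition holds with $c=\mu u_0^2/20$. ∎

## Appendix C: Proofs of Lemma 2 and Proposition 2

*Lemma 2.* Put $U_i(y)=n\,\mathbb P(R=i,Y_i\le y)$. The loads are equal, so $U_i\le1$ and
$$h_i(y)=\varepsilon+(1-\varepsilon)U_i(y)\ge\max\{\varepsilon,U_i(y)\}.\tag{8}$$
Each agent receives decoys of mass $m_k/n$ in band $k$. Hence $h_i\ge m_{k+1}$ throughout band $k$, for $-1\le k\le K$.

The decoys in band $k\ge0$, summed over agents, contribute at most $m_kx_k$ to $\mathbb EX$. Any other task placed in band $k$ has band index at least $k$ for every agent. Such tasks contribute at most $F(\mathbf t_k)$. Band $-1$ contributes at most $1$. Substituting in (1) gives (2). ∎

*Proposition 2.* The lower bound is Proposition 1. For the upper bound, note that $H_i(x,t)\le x$ implies $G(u)\ge u^2$, so $\Psi\ge1$. Put
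$$K=\lfloor\log_2(1/\varepsilon)\rfloor,\qquad u_k=2^{-k},\qquad x_k=\min(1,2\Psi u_k),\qquad c_k=\frac{K+1-k}{n^2(K+1)}.$$
For $k\le K$ we have $G(u_k)<2\Psi u_k^2$. So there is a vector $\mathbf s_k$ with $H_i(x_k,s_{i,k})\ge u_k$ for all $i$, and $F(\mathbf s_k)\le2\Psi u_k^2$.

Let $t_{i,k}$ be the least $t$ with $H_i(x_k,t)=c_ku_k$, which exists by continuity. Then $t_{i,k}\le s_{i,k}$, so $F(\mathbf t_k)\le2\Psi u_k^2$. Also $t_{i,0}=n^{-2}$ and $t_{i,K+1}=0$.

By hypothesis, $H_i(x,t)/x$ is nonincreasing in $x$. Since $x_{k+1}\le x_k\le2x_{k+1}$,
$$H_i(x_k,t_{i,k+1})\le2H_i(x_{k+1},t_{i,k+1})=c_{k+1}u_k.$$
Hence the thresholds decrease, and they form a ladder with $m_k=u_k/(n^2(K+1))$. We have $m_{k+1}\ge m_k/2$, including for $k=K$. Each of the $K+2$ terms in (2) is thus $O(K^2\Psi)$. ∎

## Appendix D: Proof of Proposition 3

Here $H_i(x,t)=xt$ and $F(\mathbf t)=\frac12\prod_it_i$. With $\theta=(n-1)/(n+1)$, we have $n(1-\theta)=1+\theta$. Considering $x\ge u^\theta$ and $x<u^\theta$ separately gives
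$$G(u)\ge\inf_{x>0}\Big\{ux+\tfrac12(u/x)^n\Big\}\ge\tfrac12u^{1+\theta}.\tag{9}$$
Proposition 1 with $u=\varepsilon$ proves the lower bound.

For the upper bound, give all agents the ladder
$$t_k=n^{-2}2^{-k},\qquad x_k=t_k^{(n-1)/2},\qquad m_k=\tfrac12t_k^{(n+1)/2}.\tag{10}$$
Stop at the least $K$ with $m_K\le\varepsilon$. Then $m_kx_k=F(\mathbf t_k)=t_k^n/2$, so the $k$th summand of (2) is $O(1/t_k)$. The sum is $O(1/t_K)=O(\varepsilon^{-2/(n+1)})$.

Next consider an interest-blind policy. Condition on the arrivals, importances, tokens, and the principal's randomness. This fixes all releases, and each task affects the queues only through its recipient's priority. So whenever the pairs $(X,Y_i)$ have a common law, *the cost is unchanged if every $Y_i$ is replaced by $Y_1$*. For the modified law, $G(u)\ge\inf_x\{ux+u/(2x)\}\ge u$. Proposition 1 gives $C\gtrsim1/\varepsilon$.

Finally, routing to the most interested agent gives equal loads, and $U_R(Y_R)$ is uniform and independent of $X$. By (1) and (8),
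$$C\asymp\int_0^1(\varepsilon+(1-\varepsilon)w)^{-2}\,dw=1/\varepsilon.\qquad∎$$

## Appendix E: Proof of Proposition 4

Write $f(z)=F(\Phi(-z),\dots,\Phi(-z))$. We first show that
$$f(z)=\exp\Big(-\frac{z^2}{2v}+O(z+1)\Big),\qquad z\ge0.\tag{11}$$
With $\xi'$ an independent standard normal variable,
$$f(z)=\mathbb P(\xi'\le\xi,\ \omega_i\le-z\text{ for all }i).$$
Measure distance in the norm defined by the Gaussian density. When $\rho_G=1$, regard the $\nu_i$ as a single coordinate. By symmetry and convexity, the point of this region nearest the origin has all $\nu_i$ equal to some $w$. Its squared distance is
$$\min\big\{\xi^2+\min(\xi,0)^2+\kappa w^2:\ \rho\xi+\sqrt{1-\rho^2}\,w\le-z\big\}=z^2/v.$$
A closed convex set at distance $d$ has Gaussian measure at most $e^{-d^2/2}$, by a separating half-space. Conversely, our region contains its nearest point plus the cone $\{\xi'\le\xi,\ \omega_i\le0\text{ for all }i\}$. Integrating the density over the translate of a fixed ball in that cone completes the proof of (11).

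Let $\ell=\sqrt{2\log(1/\varepsilon)}$. Since $a(b)\le1$ and $v\le1$, we have $0\le\alpha\le1$.

*Lower bound.* Let $(x,\mathbf t)$ be feasible for $G(\varepsilon)$, and let $t_*=\min_it_i$. The quadrant $\{\Phi(\xi)\le x,\ \Phi(\omega_1)\le t_*\}$ has probability at least $e^{-\ell^2/2}$. It therefore contains a point $(-p\ell,-b\ell)$ with
$$b^2+\frac{(p-\rho b)^2}{1-\rho^2}\le1.$$
If $b<0$, then $F(\mathbf t)\ge f(0)>0$. Otherwise $b\in[0,1]$ and $p\le a(b)$, so
$$x\ge\Phi(-a(b)\ell)\ge\varepsilon^{a(b)^2}e^{-O(\ell)},\qquad F(\mathbf t)\ge f(b\ell)\ge\varepsilon^{b^2/v}e^{-O(\ell)}.$$
In both cases $(\varepsilon x+F(\mathbf t))/\varepsilon^2\ge\varepsilon^{-\alpha}e^{-O(\ell)}$. Now apply Proposition 1.

*Upper bound.* If $\alpha=1$, use uniform random routing, which costs $O(1/\varepsilon)$ by (1) and (8). If $\alpha<1$, a minimizer has $b>0$ and $a=a(b)>0$, and $(a,b)$ lies on the boundary of the ellipse above.

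Index the bands by $j=j_0,\dots,\lceil\ell\rceil$, where the constant $j_0\ge1$ satisfies $\Phi(-bj_0)\le n^{-2}$. Use $t_j=\Phi(-bj)$ and $x_j=\Phi(-aj)$. The rectangle
$$-aj-1\le\xi\le-aj,\qquad-b(j+1)<\omega_i\le-bj$$
has probability at least $m_j:=e^{-j^2/2-c'j}$, for a constant $c'$. So we have a ladder. By (11), the $j$th summand of (2) is at most $e^{\alpha j^2/2+O(j)}$. The total is at most $\varepsilon^{-\alpha}e^{O(\ell)}$.

*The observations.* For $\rho=0$, balance $b^2$ against $2-\kappa b^2$.

For $\kappa=2$ and $\rho\ge0$, we have $v=1/2$. Writing $\rho=\cos\phi$ and $b=\cos\beta$, we must balance $\sin^2(\phi-\beta)$ against $2\sin^2\beta$. This gives $\tan\beta=\sin\phi/(\sqrt2+\cos\phi)$, and hence the stated value.

By Appendix D, interest-blind policies obey the lower bound for $\rho_G=1$. There $v=1-\rho^2/2$ for $\rho\ge0$, so the exponent is at least $2-1/v=2(1-\rho^2)/(2-\rho^2)$.

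For $\rho<0$, we have $a(b)>0$ exactly when $b^2<1-\rho^2$. So $\alpha<1$ exactly when $v<1-\rho^2$, which rearranges to $\rho^2<(\kappa-1)/(2\kappa-1)$. ∎

## Appendix F: Proof of Proposition 5

Let the cell boundaries be $0=q_0<q_1<\dots<q_{J+1}=1$. Given everything the principal observes, $Y_i$ is uniform in its cell. Hence $h_i$ is affine on each cell, and the average of $h_i^{-2}$ over a cell is the reciprocal of the product of its endpoint values. By (1),
$$C\asymp\sum_{i=1}^n\sum_{j=1}^{J+1}\frac{\mathbb E[X;\ R=i,\ q_{j-1}<Y_i\le q_j]}{h_i(q_{j-1})\,h_i(q_j)}.\tag{12}$$

*Lower bound.* Let $e_j=\max_ih_i(q_j)$. This sequence is nondecreasing, and $e_{J+1}=1$. Since the $h_i(0)$ are positive and sum to $n\varepsilon$, we have $\varepsilon\le e_0\le n\varepsilon$. By (12),
$$w_j:=\mathbb E[X;\ Y_R\le q_j]\lesssim Ce_{j-1}e_j.$$
The tasks with all $Y_i\le q_j$ show that $w_j\ge q_j^n/2$.

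Suppose $e_j\ge2e_0$. Then some agent has $\mathbb P(R=i,Y_i\le q_j)\ge e_j/(2n)$. An event $A\subseteq\{Y_i\le q_j\}$ of probability $p$ has $\mathbb E[X;A]\ge p^2/(2q_j)$, the minimum being attained by the smallest values of $X$. Therefore
$$w_j\gtrsim\max\{q_j^n,\ e_j^2/q_j\}\ge e_j^{1+\theta},$$
and so $e_{j-1}\gtrsim e_j^\theta/C$.

If $e_j<2e_0$, the same conclusion follows from the bound $C\gtrsim\varepsilon^{\theta-1}$ of Proposition 3. Iterating down from $e_{J+1}=1$ gives $\varepsilon\gtrsim C^{-(1+\theta+\dots+\theta^J)}$.

*Upper bound.* Put $\Gamma=\varepsilon^{-\alpha_J}$ and $y_k=\Gamma^{-(1+\theta+\dots+\theta^k)}$. Then $y_{k+1}=y_k^\theta/\Gamma$ and $y_J=\varepsilon$. Use the ladder
$$t_k=n^{-2}2^{-k}y_k^{1-\theta},\qquad x_k=y_k^\theta,\qquad m_k=x_kt_k/2\asymp y_k\qquad(0\le k\le J-1).$$
Its policy needs only $J$ thresholds. By (8), $h_i(t_k)\ge m_k$. As in Lemma 2, band $k$ carries importance at most $m_kx_k+F(\mathbf t_k)\lesssim y_k^{1+\theta}$. So (12) gives
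$$C\lesssim\frac1{y_0}+\sum_{k=0}^{J-1}\frac{y_k^{1+\theta}}{y_ky_{k+1}}=(J+1)\Gamma.\qquad∎$$

## Appendix G: Proof of Proposition 6

Let $\delta=\tau^{-1/2}\ge\varepsilon$. The lower bound follows from (9) and Proposition 1 with $u=\delta$.

*The policy.* Assign agents by the ladder (10), stopped at the least $K$ with $m_K\le\delta$. Then $m_K\asymp\delta$ and $x:=x_K\asymp\delta^\theta$. Hold back each decoy of band $K$ independently with probability $1/2$. Release all other tasks immediately.

At each report, release each agent's held tasks in decreasing order of importance, until his queue has at least $\beta$ tasks or none is left to release. This is the order-up-to rule of inventory control. We take
$$\beta=\lceil c'\delta^{-1}\log(2\delta/\varepsilon)\rceil$$
for a large constant $c'$. It suffices to show that $\mathbb EW(k)=O(x\beta)$ for all $k$.

Fix an agent. His held tasks arrive at a rate $r\asymp\delta$, with importance uniform on $[0,x]$. His immediate tasks form an independent Poisson stream of rate $\mu(1-\varepsilon)-r$.

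*Tasks in the agent's queue.* The bands above band $K$ evolve as under the memoryless policy. By Appendix D, they contribute $O(1/t_K)=O(x/\delta)$.

Let $Q$ be his queue length, and let $Q^0$ be the length of a queue with the same tokens and only the immediate tasks. The difference $Q-Q^0$ increases only when held tasks are released, after which $Q\le\beta$. Hence $Q\le\beta+Q^0$. The immediate stream leaves spare capacity of order $\delta$, so $\mathbb EQ^0=O(1/\delta)$ and $\mathbb EQ=O(\beta)$.

Formerly held tasks have importance at most $x$. His immediate tasks in band $K$ have mass at least $m_K/(2n)$ and carry importance at most $2m_Kx$, so their mean importance is $O(x)$. Their importances are independent of their positions within the band and are never used again. They are therefore independent of the evolution of the queue. So band $K$ contributes $O(x\,\mathbb EQ)=O(x\beta)$.

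*Held tasks.* Fix $z\in[0,x]$. Just after the releases at report $p$, let $Q_p$ be the queue length and let $g_p$ count the held tasks with $X>z$. Put $V_p=(Q_p+g_p-\beta)^+$, with $V_0=0$. If $Q_p<\beta$, then $g_p=0$. Hence $g_p\le V_p$ always.

During the next period, let $A$ count the immediate arrivals together with the held arrivals having $X>z$, and let $S$ count the tokens. Let $\Lambda$ be the number of tokens that an initially empty queue would waste if it received only the immediate arrivals. The actual waste is $(\Lambda-Q_p)^+$. Considering $Q_p\ge\beta$ and $Q_p<\beta$ separately gives
$$Q_p+g_p-\beta+(\Lambda-Q_p)^+\le V_p+(\Lambda-\beta)^+.$$
The releases at a report do not change $(Q+g-\beta)^+$, because tasks with $X\le z$ are released only when $g=0$ and $Q<\beta$. Therefore
$$V_{p+1}\le(V_p+\zeta_p)^+,\qquad\zeta_p=A-S+(\Lambda-\beta)^+,$$
where the $\zeta_p$ are i.i.d.

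Up to an additive $1$, the variable $\Lambda$ is bounded by the maximum of a $\tau$-step random walk whose increment is a token indicator minus a number of immediate arrivals. This increment has mean $O(\delta)$, so its moment generating function at $\delta$ is $e^{O(\delta^2)}$. Since $\delta^2\tau=1$, Doob's maximal inequality gives $\mathbb P(\Lambda\ge y)=O(e^{-\delta y})$.

For large $c'$, it follows that $\mathbb E(\Lambda-\beta)^+\le\mu\varepsilon\tau/2$. As $\mathbb E(A-S)=-\tau(\mu\varepsilon+rz/x)$, we get
$$\mathbb E\zeta_p\le-\frac\tau2\Big(\mu\varepsilon+\frac{rz}x\Big),\qquad\operatorname{var}\zeta_p=O(\tau).$$

Kingman's bound [14] states that the recursion $V\mapsto(V+\zeta)^+$, started at zero with i.i.d. increments of negative mean, has expectation at most $\operatorname{var}\zeta/(2|\mathbb E\zeta|)$. Thus $\mathbb Eg_p=O(1/(\varepsilon+\delta z/x))$. Between reports, the expected number of held tasks grows by at most $r\tau=O(1/\delta)$. Integrating over $z$, the expected held importance is at most a constant times
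$$\int_0^x\Big(\frac1{\varepsilon+\delta z/x}+\frac1\delta\Big)dz\lesssim\frac x\delta\log\frac{2\delta}\varepsilon\lesssim x\beta.$$
Since $x/\delta\asymp\tau^{1/(n+1)}$, the proposition follows. ∎
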